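# Asymmetrical Semi-Supervised Learning and the Algebraic Degree of Naive Bayes Maximum Likelihood with Binary Attributes

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *We study two-class Naive Bayes models with m binary attributes, learned from positive and unlabeled data, from labeled and unlabeled data, or (for m ≥ 3) from unlabeled data only. In each context we give an exact formula for the number of regular complex solutions of the likelihood equations for generic data. This number is $2^{m^2-\frac12 m\log_2 m+O(m)}$. In the first two contexts, there are datasets on which the maximum likelihood estimate of the class prior has exactly this algebraic degree (m ≥ 5), and datasets on which it has no expression by radicals (m ≥ 3). For m ≥ 12, we also construct very large datasets with at least $2^{(m^2-9)/8}$ local maxima, each of which traps EM.*

RÉSUMÉ. *Nous comptons, pour des données génériques, les solutions complexes régulières des équations de vraisemblance du modèle naïf de Bayes à deux classes et à attributs binaires. Nous étudions ensuite le degré de l'estimateur de P(y = 1) et le nombre de maxima locaux.*

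KEYWORDS: *Semi-supervised learning, Naive Bayes classifier, Maximum likelihood degree, EM*

## 1. Introduction

This paper asks how far analytical formulas can go when a Naive Bayes model is learned from positive and unlabeled examples.

Let $X=\{0,1\}^m$ be the feature space and $Y=\{0,1\}$ the set of classes. We consider three contexts:

– the classical semi-supervised context (ss), with positive, negative and unlabeled examples;

– the asymmetrical context (pu), with positive and unlabeled examples;

– the unsupervised context (u), with unlabeled examples only.

In (Geiger *et al.*, 2001), the model is recovered from $P(x)$, up to an exchange of the classes, by formulas with one square root. In (Magnan, 2006), positive examples lead to a rational formula for $P(y=1)$. The experiments of that paper favor maximum likelihood over this formula. It states without proof that the maximizer has no analytical expression, and therefore uses EM.

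The complexity of such a maximizer is measured by the *maximum likelihood degree*, the number of complex solutions of the likelihood equations. In (Rodriguez *et al.*, 2017), this degree is determined for unlabeled data with two attributes of arbitrary sizes. In (Allman *et al.*, 2019), the unlabeled problem with three binary attributes is solved exactly. Small tables with several local maxima appear in (Fienberg *et al.*, 2007). To our knowledge, neither a formula nor a growth rate was known for an unbounded number of attributes, in any of the three contexts.

We give exact formulas for the three degrees, in terms of two arrangements attached to the cube, and we prove that

$$D_{ss}(m)\sim D_{pu}(m)\sim 2D_u(m)=2^{\,m^2-\frac12m\log_2m+O(m)} .$$

Thus dropping the negative examples leaves the degree asymptotically unchanged. In the contexts ss and pu with $m\ge5$, the estimate of $P(y=1)$ alone has the full degree. In the asymmetrical context, the generic equations can be solved by radicals for two attributes, but for each $m\ge3$ there are datasets whose estimate has no such expression. Many solutions can also be real local maxima: over generic datasets, the largest number of regular local maxima is $2^{\Theta(m^2)}$.

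These results concern exact maximization on arbitrary datasets. They make no claim about the behavior of EM on a typical sample from the model.

Section 2 recalls the likelihoods and the geometric tools. Section 3 counts the solutions. Section 4 studies the estimate of $P(y=1)$, and Section 5 constructs the local maxima.

## 2. Preliminaries

Section 2.1 fixes the notation. Section 2.2 relates critical points to Euler characteristics, and Section 2.3 recalls the geometry of the distributions $P(x)$.

### 2.1. *Likelihood of Naive Bayes models*

A *model* consists of $\alpha=P(y=1)$, $p_i=P(x^i=1|y=1)$ and $q_i=P(x^i=1|y=0)$. Write

$$A_x=P(x,1),\qquad B_x=P(x,0),\qquad M=A+B .$$

The functions $A$ and $B$ are *product tensors*, *i.e.* products of functions of one attribute. A model with complex parameters is *regular* if $\alpha,p_i,q_i\notin\{0,1\}$, $p_i\ne q_i$ for all $i$, and $M$ has no zero entry.

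Let $v_x$, $v'_x$ and $u_x$ be the numbers of positive, negative and unlabeled occurrences of $x$, and let $n$ be their total. The log-likelihood is

$$\ell=\sum_{x\in X}\big(v_x\log A_x+v'_x\log B_x+u_x\log M_x\big),\qquad[1]$$

with $v'=0$ in the context pu and $v=v'=0$ in the context u. Up to a factor independent of the model, the first two cases are the likelihoods [10] and [29] of (Magnan, 2006). In particular, each positive example contributes a factor $\alpha$.

Put $w=B/M$ and $\tilde x=(1,x)$. At a regular model, the likelihood equations are

$$n\sum_xA_x\tilde x=\sum_x\big(v_x+u_x(1-w_x)\big)\tilde x,\qquad n\sum_xB_x\tilde x=\sum_x(v'_x+u_xw_x)\tilde x.\qquad[2]$$

An EM step evaluates the right-hand sides at the current model and solves for the next one. It never decreases $\ell$ (Dempster *et al.*, 1977).

Data are *generic* if they avoid a suitable proper algebraic subset of the data space of the context. We denote by $D_{ss}(m)$, $D_{pu}(m)$ and $D_u(m)$ the numbers of regular solutions for generic data. In the context u, we assume $m\ge3$ and count solutions up to an exchange of the classes.

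### 2.2. *Critical points and Euler characteristics*

Let $\chi$ be the compactly supported Euler characteristic. It is additive, and it can be computed by integrating over the fibers of an algebraic map. Let $\mathrm{Eu}_V$ be the local Euler obstruction of a variety $V$.

**Theorem 1** (Franecki *et al.*, 2000; Huh, 2013; Rodriguez *et al.*, 2020). *Let $V\subset(\mathbb C^*)^N$ be closed and irreducible. For generic $a$, the function $\sum a_j\log z_j$ has $(-1)^{\dim V}\int_V\mathrm{Eu}_V\,d\chi$ critical points on the smooth part of $V$.*

The pairs (critical point, $a$) form a vector bundle over the smooth part, and this bundle is irreducible of dimension $N$. Hence, for generic $a$, the critical points are nondegenerate and avoid any proper subvariety fixed in advance.

We use the following properties of $\mathrm{Eu}$.

– It equals 1 at smooth points, and a product with a smooth variety does not change it.

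– At the apex of the cone over a projective variety $W$, it equals $\int_{W\setminus H}\mathrm{Eu}_W\,d\chi$, where $H$ is a generic hyperplane (Brasselet *et al.*, 2000). For $a\times b$ matrices of rank at most one, this gives $\min(a,b)$.

– If $W$ is the toric variety of a lattice polytope, then by (Kouchnirenko, 1976) the same integral equals

$$\sum_{F}(-1)^{\dim F}\,\mathrm{Vol}(F)\,\mathrm{Eu}_W(F),\qquad[3]$$

where $F$ runs over the faces and Vol is the normalized volume.

For the cone of product tensors, the polytope is the cube and [3] equals

$$E_m=\sum_{j=0}^m(-1)^j\binom mj2^{m-j}j!.$$

### 2.3. *The distributions P(x)*

Let $\mathcal S$ be the closure of the set of sums of two complex product tensors. A point of $\mathcal S$ is either such a sum, or a tangent vector $\sum_iA_1\otimes\dots\otimes A'_i\otimes\dots\otimes A_m$. An attribute is *active* if its two vectors are not proportional.

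With at most one active attribute, the tensor is a product. With two, it is an invertible $2\times2$ matrix times a product. With three or more, the two types are disjoint, and the two summands, or the point of tangency, are unique. See (Buczyński *et al.*, 2014) for these classical normal forms.

In (Michałek *et al.*, 2015), polynomial coordinates are given on $\{\sum M_x=1\}$. They consist of the $m$ marginals and of functions $z_S$, $|S|\ge2$, which on a model equal

$$\pm\,\alpha(1-\alpha)(1-2\alpha)^{|S|-2}\prod_{i\in S}(p_i-q_i).$$

These coordinates identify $\mathcal S\cap\{\sum M_x=1\}$ with the product of $\mathbb C^m$ and the cone over the toric variety of

$$Q=\Big\{x\in[0,1]^m:\sum x^i\ge2\Big\}.$$

The apex corresponds to product tensors. The axis of $z_{\{i,j\}}$, minus the apex, corresponds to tensors whose active attributes are $i$ and $j$.

## 3. Number of solutions of the likelihood equations

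Counting critical points by Euler characteristics is the approach of (Rodriguez *et al.*, 2017). To handle many attributes, we fix the odds $B/A$ and let the remaining parameters vary. Each fiber is then a scaled toric model in the sense of (Améndola *et al.*, 2019), and the base is a union of complements of arrangements.

Sections 3.1 and 3.2 treat the base and the fibers. Sections 3.3 and 3.4 give the formulas, and Section 3.5 gives their growth.

### 3.1. *Two arrangements*

Write $t^x=\prod_{i\ge1}t_i^{x^i}$ and define

$$\mathcal B_k=\{(t_0,\dots,t_k)\in(\mathbb C^*)^{k+1}:\ t_1,\dots,t_k\ne1,\ \ 1+t_0t^x\ne0\ \text{ for all }x\in\{0,1\}^k\}.$$

Let $b_k$ be the number of chambers into which the hyperplanes $\langle\theta,\tilde x\rangle\in\mathbb Z$, $x\in\{0,1\}^k$, cut the cube $(0,1)^{k+1}$.

Let $\mathcal L_k\subset\mathbb P^k$ be the set of complex affine functions on $\{0,1\}^k$, up to scale, with no zero value and no zero slope. Put $c_k=(-1)^k\chi(\mathcal L_k)$.

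**Property 1.** $\chi(\mathcal B_k)=(-1)^{k+1}b_k$.

*Proof.* This is the usual argument for toric arrangements (Ehrenborg *et al.*, 2009). Change the sign of $t_0$ and apply inclusion–exclusion to the removed subtori. Intersections of positive dimension have $\chi=0$, and finite intersections lie in the compact torus $|t_i|=1$. So $\mathcal B_k$ has the same $\chi$ as its intersection with the compact torus. That intersection consists of $b_k$ open convex chambers of dimension $k+1$. □

We have $b_0=1$. For $k\ge1$, let $\sigma$ be the number of distinct subset products of $t_1,\dots,t_{k-1}$, and $\Sigma$ their set. Integrating over $t_0$ gives $-|\Sigma\cup t_k\Sigma|$. Integrating this over $t_k\ne0,1$ gives

$$\chi(\mathcal B_k)=\int\sigma(\sigma+1)\,d\chi .$$

Hence $b_1=2$ and $b_2=6$. For $k=3$ there are three level sets:

– $\sigma=2$ at the point $(-1,-1)$, with $\chi=1$;

– $\sigma=3$ on the rest of the curves $t_2=t_1^{\pm1}$, with $\chi=-4$;

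– $\sigma=4$ elsewhere, with $\chi=4$.

Thus $b_3=6-48+80=38$. With subset sums of $k-1$ slopes, the same calculation gives $\chi(\mathcal L_k)=\int\sigma(\sigma-1)\,d\chi$ for $k\ge2$. So $c_2=2$ and $c_3=12$.

### 3.2. *The fibers*

For a tensor $R$ on $X$ with no zero entry, put

$$F(R)=\Big\{\xi\in(\mathbb C^*)^m:\sum_xR_x\xi^x\ne0\Big\},\qquad\omega(R)=(-1)^m\chi(F(R)).$$

The restriction of $R$ to a face $\Phi$ of the cube is a multilinear form on $(\mathbb P^1)^{\dim\Phi}$. Let $e(\Phi)$ be the Euler characteristic of the set where this form is nonzero.

**Property 2.** *We have*

$$\omega(R)=1+\sum_\Phi(-1)^{\dim\Phi}\big(e(\Phi)-1\big).\qquad[4]$$

*Moreover, $e=1$ for a product tensor. With $j\ge2$ active attributes, $e=2$ for a sum of two products and $e=j$ for a tangent vector.*

*Proof.* Write each $\mathbb C^*$ as $\mathbb P^1$ minus two points. Setting $\xi_i$ to $0$ or $\infty$ restricts $R$ to a facet, so $\omega(R)=\sum_\Phi(-1)^{\dim\Phi}e(\Phi)$. Since $\sum_\Phi(-1)^{\dim\Phi}=1$, this is [4].

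A linear factor in one attribute contributes a factor $\chi(\mathbb C)=1$. This settles product tensors and removes inactive attributes. After linear changes of coordinates, two forms remain.

For $\prod a_i+\prod a'_i$, the part where $\prod a_i\ne0$ is $\mathbb C^j$ minus a torus of dimension $j-1$. The part where $\prod a_i=0$ is $\mathbb C^j\setminus(\mathbb C^*)^j$. Each has $\chi=1$.

For $\sum_ia'_i\prod_{l\ne i}a_l$, the part where $\prod a_i\ne0$ is the complement of a hyperplane, with $\chi=0$. The rest consists of $j$ copies of $\mathbb C^{j-1}$. □

Our three varieties have odd dimension $2m+1$. Suppose that a stratum is parametrized bijectively by pairs $R\in\mathcal R$, $\xi\in F(R)$, and that $\omega$ and $\mathrm{Eu}$ are constant on it. Its contribution in Theorem 1 is then

$$(-1)^{m+1}\chi(\mathcal R)\,\omega\,\mathrm{Eu}.\qquad[5]$$

### 3.3. *Classical and asymmetrical semi-supervised contexts*

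For $k,z\ge0$ with $k+z\le m$, define

$$\omega(k,z)=1+\mathbf 1_{z=0}+2^{k-1}(k+2z-2),$$

$$a_m(k,z)=(-1)^{m-k}\binom mk\binom{m-k}z2^z\,b_k\,\omega(k,z).$$

**Theorem 2.** *For $m\ge2$ binary attributes,*

$$D_{ss}(m)=\sum_ka_m(k,0),\qquad D_{pu}(m)=\sum_{k,z}a_m(k,z)-(-1)^mE_m.$$

*Proof.* In the context pu, let $V$ be the set of pairs $(A,M)$ without zero entries such that $A$ and $M-A$ are product tensors and $\sum M_x=1$. We allow $M-A=0$, so $V$ is closed in the torus.

Put $T=B/A$ and $R=1+T$. Every point of $V$ is written uniquely as

$$A_x=\xi^x\Big/\sum_{x'}R_{x'}\xi^{x'},\qquad M=RA,\qquad \xi\in F(R).$$

Thus $V$ is an open subset of the product of $(\mathbb C^*)^m$ and the cone of product tensors. It is irreducible, and the regular models form a dense smooth open subset. Theorem 1 therefore counts the regular solutions.

At $T=0$ we have $\omega=1$ and $\mathrm{Eu}=E_m$. This gives the last term.

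Where $T\ne0$, the variety is smooth. Each factor of $T$ is *constant*, or *ordinary* (two distinct nonzero values), or *null* (one zero value, at either of two places). Fix a pattern with $k$ ordinary and $z$ null attributes. There are $\binom mk\binom{m-k}z2^z$ such patterns, and for each of them $R$ ranges over a copy of $\mathcal B_k$.

A face has $e=2$ exactly when at least two of its free attributes are nonconstant and $T$ is not identically zero on it. Otherwise $e=1$. By [4], $\omega-1$ is the sum of the coefficients of degree at least two in $(2-y)^k(1-y)^z$. This sum is

$$\mathbf 1_{z=0}-2^k+k2^{k-1}+z2^k .$$

Hence $\omega=\omega(k,z)$, and [5] gives $a_m(k,z)$.

In the context ss, the entries of $B$ are also coordinates of the torus. Only the strata with $T\ne0$ and $z=0$ remain. □

### 3.4. *Unsupervised context*

**Theorem 3.** *For $m\ge3$ binary attributes,*

$$\begin{aligned}D_u(m)={}&\frac12\sum_{k\ge3}a_m(k,0)+\sum_{z\ge1,\ k+z\ge3}a_m(k,z)\\&-\sum_{k\ge3}(-1)^{m-k}\binom mk(2^k-k)\,c_k-2m\sum_{k\ge2}(-1)^{m-k}\binom{m-1}k2^kc_k\\&+m-(-1)^m\Big(E_m-1+3\cdot\mathbf 1_{m\text{ odd}}-\binom m2\min(2,m-3)\Big).\end{aligned}$$

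*Proof.* Let $V$ be the set of $M\in\mathcal S$ with no zero entry and $\sum M_x=1$. We first compute $\mathrm{Eu}_V$ from Section 2.3.

At a vertex of $Q$ of weight at least three, all neighbors in the cube belong to $Q$, so the toric chart is smooth. At the vertex $\mathbf e_1+\mathbf e_2$, the semigroup is generated by $\mathbf e_j$, $\mathbf e_j-\mathbf e_1$ and $\mathbf e_j-\mathbf e_2$, for $j\ge3$. This chart is the cone of $3\times(m-2)$ matrices of rank at most one. So $V$ is smooth at points with at least three active attributes, and $\mathrm{Eu}=\kappa:=\min(3,m-2)$ at points with two.

At a product tensor we use [3]. Leave $j$ coordinates free, and set $o$ of the others to 1 and the rest to 0. The faces of $Q$ are:

– for $o\ge2$, a cube of volume $j!$;

– for $o=1$ and $j\ge2$, a face of volume $j!-1$, and its facet on $\sum x^i=2$, of volume 1;

– for $o=0$ and $j\ge3$, a face of volume $j!-2^j+j$, and its facet on $\sum x^i=2$, of volume $2^{j-1}-j$.

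Compare with the sum $E_m$ for the whole cube. By the binomial theorem, the cases $o=1$ and $o=0$ change it by $-m(m-2)$ and $-1+3\cdot\mathbf 1_{m\text{ odd}}$ respectively. After adding the correction at the vertices of weight two, the obstruction is

$$E'_m=E_m-(m-1)^2+3\cdot\mathbf 1_{m\text{ odd}}+\binom m2(\kappa-1).$$

The regular models form an unramified double cover of a dense smooth open subset of $V$, so Theorem 1 applies. We partition $V$ into strata on which $M_x$ is proportional to $R_x\xi^x$. In cases (a) to (e) there are at least three active attributes, and we use the uniqueness recalled in Section 2.3.

(a) *A sum in which neither term has a zero.* These are the strata of Theorem 2 with $z=0$ and $k\ge3$, each point being counted twice there.

(b) *A sum in which exactly one term has zeros.* Calling that term $B$, we obtain the strata with $z\ge1$ and $k+z\ge3$.

(c) *A sum in which both terms have zeros.* They have no common zero, so they vanish exactly on the two opposite facets of one attribute $i$. Then $R=1-x^i+x^it^x$, where $k\ge2$ of the other attributes have $t_j\ne0,1$ and the rest have $t_j=1$. There are $m\binom{m-1}k$ patterns, each with $\chi(\mathcal R)=(-1)^k$. A face has $e=2$ when $i$ and at least one of the $k$ attributes are free. Hence $\omega=2^k$, and the total contribution is $m-(-1)^mm(2m-3)$.

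(d) *A tangent vector at a tensor without zeros.* Then $R$ is affine with $k\ge3$ nonzero slopes, and $\mathcal R=\mathcal L_k$. There are $\binom mk$ patterns, and

$$\omega=1+\sum_{j\ge1}(j-1)(-1)^j\binom kj2^{k-j}=2^k-k.$$

(e) *A tangent vector at a tensor with zeros.* Only one factor $i$ can have a zero, since otherwise $M$ would have one. Then $R=1$ on one facet of attribute $i$, and on the opposite facet $R$ is affine with $k\ge2$ nonzero slopes. The scale of this function is absorbed by $\xi_i$, so $\mathcal R=\mathcal L_k$. There are $2m\binom{m-1}k$ patterns. In [4], the faces with $i$ fixed contribute $2^k-k-1$, and those with $i$ free contribute $k$. Hence $\omega=2^k$.

(f) *Two active attributes.* Then $R=1+(t-1)x^ix^j$ with $t\ne0,1$. So $\chi(\mathcal R)=-1$ and $\omega=2$. The total contribution is $(-1)^mm(m-1)\kappa$.

(g) *Product tensors.* They contribute $-(-1)^mE'_m$.

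Cases (a) and (b) give the first line of the formula, and cases (d) and (e) give the second. The other three add up to the last line. □

| $m$ | $D_{ss}$ | $D_{pu}$ | $D_u$ |
|---|---|---|---|
| 2 | 9 | 3 | – |
| 3 | 197 | 109 | 1 |

**Table 1.** *First values of the maximum likelihood degrees*

Remark: For $m=3$, Theorem 3 reads $114-108-60+48+7=1$. This is the expected value, because $\mathcal S$ is then the whole space.

### 3.5. *Growth with the number of attributes*

**Property 3.** $\log_2b_m=m^2-\frac12m\log_2m+O(m)$.

*Proof.* Put $d=m+1$ and $N=2^m$.

*Upper bound.* Translate the $N+m$ walls on the compact torus slightly and generically. The number of chambers does not decrease. By the inclusion–exclusion of Property 1, it becomes the number of vertices, which is the sum of $|\det|$ over all sets of $d$ normal vectors. Hadamard's inequality gives $b_m\le\binom{N+m}d\,d^{d/2}$, as required.

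*Lower bound.* We use a change of variables of Kac–Rice type. Draw $\theta$ uniformly in $(0,1)^d$, and let $y_x$ be the fractional part of $\langle\theta,\tilde x\rangle$. Any two vectors $\tilde x$ are linearly independent, so the $y_x$ are uniform and pairwise independent.

Let $s_x=(1,1-2x^1,\dots,1-2x^m)$. It is the image of $\tilde x$ under a linear map of determinant $\pm2^m$, and $\sum_xs_xs_x^\top=NI$. With $\varepsilon=d/N\le1$, put

$$f(y)=\frac1{\varepsilon+1-y}-\frac1{\varepsilon+y},\qquad G=\sum_xf(y_x)s_x,\qquad H=\sum_xf'(y_x)s_xs_x^\top .$$

On each chamber, $G$ is an invertible linear image of the gradient of a strictly convex function. It is therefore injective there, and its Jacobian has absolute value $2^{-m}\det H$. For any probability density $g$ on $\mathbb R^d$, each chamber thus contributes at most 1 to $\mathbb E[g(G)2^{-m}\det H]$. By Jensen's inequality,

$$\ln b_m\ge\mathbb E\ln g(G)+\mathbb E\ln\det H-m\ln2.\qquad[6]$$

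We have $\int_0^1f=0$ and $\int_0^1f^2\le2/\varepsilon$. By pairwise independence, each coordinate of $G$ has second moment at most $2N^2/d$. Take for $g$ the centered Gaussian density with covariance $(N^2/d)I$. Then

$$\mathbb E\ln g(G)\ge-\tfrac d2\ln(N^2/d)-O(d).\qquad[7]$$

For $\varepsilon\le\delta\le1$, let

$$S_\delta=\frac1{\delta N}\sum_{x:\,y_x\le\delta}s_xs_x^\top .$$

Its mean is $I$, and each entry has variance at most $1/(\delta N)$. So $\mathbb E\|S_\delta-I\|_F^2\le d\varepsilon/\delta$. The expected number of its eigenvalues below $1/2$ is thus at most $4d\varepsilon/\delta$.

Since $f'(y)\ge(2\delta)^{-2}$ for $y\le\delta$, we have $H\succeq\frac N{4\delta}S_\delta$. The expected number of eigenvalues of $H$ below $N/(8\delta)$ is therefore at most $4d\varepsilon/\delta$. This also holds for $\delta>1$, because $S_1=I$. Setting $\delta=\varepsilon\exp(\tau)$ and integrating over $\tau\ge0$, we obtain

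$$\mathbb E\ln\det H\ge d\ln\frac N{8\varepsilon}-4d=d\ln(N^2/d)-O(d).\qquad[8]$$

By [6], [7] and [8], $\ln b_m\ge d\ln N-\frac d2\ln d-O(d)$. □

**Theorem 4.** *As the number $m$ of binary attributes grows,*

$$D_{ss}(m)\sim D_{pu}(m)\sim2D_u(m)\sim m2^{m-1}b_m=2^{\,m^2-\frac12m\log_2m+O(m)}.$$

*Proof.* Take a generic point in each chamber counted by $b_{k-1}$, and let $\theta_k$ run through $(0,1)$. The resulting segment crosses $2^{k-1}$ distinct walls. So $b_k\ge2^{k-1}b_{k-1}$, and consequently $b_{m-j}\le2^{-j(m-1)/2}b_m$.

Since $\omega(k,z)\le m2^m$, the terms $a_m(k,z)$ with $k<m$ have total absolute value at most

$$m2^mb_m\sum_{j\ge1}\big(3m\,2^{-(m-1)/2}\big)^j=o(m2^mb_m).$$

The remaining term is $a_m(m,0)\sim m2^{m-1}b_m$.

The set $\mathcal L_k$ is the complement of $2^k+k$ real hyperplanes in $\mathbb P^k$. So $|c_k|$ is at most the number of their real regions, which is at most $\sum_{j\le k}\binom{2^k+k}j$. For $k\le m$, this is at most $2^{m^2-m\log_2m+O(m)}$. By Property 3, the terms containing $c_k$ are negligible. So are the other terms, which are at most $2^{O(m\log m)}$. □

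## 4. The maximum likelihood estimate of P(y = 1)

A single parameter could be simpler than the whole solution. We show that this does not happen for $\alpha$. In this section the context is ss or pu, and $D(m)$ is the corresponding degree.

Let $K$ be the field of rational functions of the data over $\mathbb Q$. By the irreducibility noted after Theorem 1, a generic solution generates an extension of $K$ of degree $D(m)$.

We pass from $K$ to actual datasets as follows. Let $m\ge3$, take $u$ close to the distribution of a regular model with parameters in $(0,1)$, and take small positive labeled weights. By compactness and the uniqueness in Section 2.3, every global maximizer is close to that model or to its exchange. It is thus a regular solution. By Hilbert's irreducibility theorem, the rational specializations that preserve the Galois group of a polynomial over $K$ are dense in the real data space (Serre, 1992). We may therefore choose generic rational data of this kind in our open set, and rescale them to integers.

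### 4.1. *Algebraic degree*

**Theorem 5.** *In the contexts ss and pu, with $m\ge5$ binary attributes, the coordinate $\alpha$ of a generic solution has degree $D(m)$ over $K$. There are integer datasets for which every maximum likelihood estimate of $P(y=1)$ has degree exactly $D(m)$ over $\mathbb Q$.*

*Proof.* It suffices to show that distinct local branches of solutions have distinct functions $\alpha$.

Put $\mu=\sum_x(u_x+v_x+v'_x)\tilde x$ and $\eta=n\sum_xB_x\tilde x$. By [2], a solution is a rational function of $(\mu,\eta)$. It satisfies $\alpha=1-\eta_0/\mu_0$ and

$$\eta=\sum_x\big(v'_x+u_xw_x(\mu,\eta)\big)\tilde x.\qquad[9]$$

Let $\partial_x=\partial/\partial u_x-\partial/\partial v_x$. This derivation fixes $\mu$. Differentiating [9] gives $(I-J)\partial_x\eta=w_x\tilde x$, with a matrix $J$ that does not depend on $x$. The vectors $w_x\tilde x$ span $\mathbb C^{m+1}$, so $I-J$ is invertible. Therefore

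$$\partial_x\alpha=w_xL(x)$$

for a nonzero affine function $L$.

Flipping attribute values permutes the functions $\partial_x\alpha$ transitively on the irreducible variety of pairs (solution, data). Hence none of them vanishes identically. For generic data, $L$ thus has no zero on $X$.

Suppose that two branches have the same $\alpha$, so that $wL=w'L'$. Let $Z=A/B$ on the first branch, and define $Z'$ in the same way on the second. Since $1/w=1+Z$,

$$L-L'=L'Z-LZ'.\qquad[10]$$

Write $Z=\zeta_0\zeta^x$ and $Z'=\zeta'_0\zeta'^x$. Regularity gives $\zeta_i,\zeta'_i\ne1$ for $i\ge1$. Consider the operators

$$\Delta_i^\lambda h=h|_{x^i=1}-\lambda\,h|_{x^i=0}.$$

For $i\ne j$, the operator $\Delta_i^{\zeta_i}\Delta_j^{\zeta_j}$ annihilates $L'Z$. Two operators on two further attributes annihilate $LZ'$ in the same way. The product of the four therefore annihilates $L-L'$.

On an affine function, this product multiplies the slope of any fifth attribute by $\prod(1-\lambda)\ne0$. Any attribute can be taken as the fifth, so $L-L'$ is constant. A constant is multiplied by the same nonzero number, so $L=L'$.

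As $L$ has no zero, we get $w=w'$. By [2], the two branches coincide. □

### 4.2. *Formulas by radicals*

Since $D_{pu}(2)=3$, the generic asymmetrical equations with two attributes can be solved by radicals. This stops at three attributes.

**Theorem 6.** *In the contexts ss and pu, for every number $m\ge3$ of binary attributes, there are integer datasets for which no maximum likelihood estimate of $P(y=1)$ is expressible by radicals over $\mathbb Q$.*

*Proof.* Let $m=3$. The Galois group over $K$ acts transitively on 197 or 109 solutions, and both numbers are prime. By a theorem of Galois, in a solvable transitive group of prime degree, only the identity fixes two points.

It is thus enough to find an open set of real data, of any signs, with two real solutions and one non-real solution. At an algebraically independent point of that set, complex conjugation shows that the group is not solvable.

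Take $v'=0$ and $v=\varepsilon v^0$, with $v^0$ positive. Put $\bar A=nA$ and $\bar B=nB$. Let

$$n'=\sum_{x\ne0}u_x,\qquad n_i=\sum_{x:\,x^i=1}u_x,$$

and let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of the $n_i$. The forms $n',n_1,n_2,n_3$ are linearly independent. We can therefore choose generic real $(u_x)_{x\ne0}$ such that

$$(\sigma_1-n')N^2-\sigma_2N+\sigma_3=0\qquad[11]$$

has two non-real roots $N$. Then choose $u_0$ generic and large.

*Two real solutions.* The hyperdeterminant of $u$ is quadratic in $u_0$, with leading coefficient $u_{111}^2$. It is therefore positive, and $u$ is a sum of two real product tensors (de Silva *et al.*, 2008). The two orders of the summands solve [2] at $\varepsilon=0$. They are nondegenerate, because $(\bar A,\bar B)\mapsto\bar A+\bar B$ is locally invertible at a generic point. They persist, and remain real, for small $\varepsilon$.

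*A non-real solution.* Write $\bar A_x=a\prod(\varepsilon\pi_i)^{x^i}$ and $N=\sum\bar B_x$. In the first vector equation of [2], divide the last three coordinates by $\varepsilon$. At $\varepsilon=0$, for $a\ne0$, the system reduces to

$$Nq_i=n_i,\qquad N-n'=\bar B_0,\qquad a=u_0-\bar B_0,\qquad a\pi_i\Big(1-\frac{u_{\mathbf e_i}}{\bar B_{\mathbf e_i}}\Big)=\sum_{x:\,x^i=1}v^0_x .$$

The first two conditions give [11], and the others determine $a$ and $\pi_i$ linearly. Here $a\ne0$, because $\bar B_0$ is not real. The last bracket is generically nonzero, because $u_{\mathbf e_i}$ can vary while $n'$ and the $n_j$ stay fixed.

A root of [11] thus gives a simple non-real solution of the system. By the implicit function theorem, it extends to a regular non-real solution for small $\varepsilon\ne0$.

The three solutions persist under small changes of the data, including changes of $v'$. The group is therefore not solvable in either context. The two real solutions have different values of $\alpha$, and the degree is prime, so $\alpha$ generates the extension. Specialization proves the theorem for $m=3$.

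To add an attribute, replace each example by two copies, with values 0 and 1 for the new attribute. The new log-likelihood is concave in $(p_{m+1},q_{m+1})$ and invariant under complementing both. Setting them to $1/2$ does not decrease it and does not change $\alpha$. The estimates of $\alpha$ are therefore unchanged. □

## 5. Local maxima of the likelihood

Theorem 4 bounds the number of regular local maxima for generic data. The following construction shows that the order $m^2$ of the exponent is attained.

**Theorem 7.** *Let $m\ge12$. In each of the three contexts, there are generic integer datasets with at least $2^{(m^2-9)/8}$ regular strict local maxima, distinct up to an exchange of the classes. They have pairwise disjoint neighborhoods that EM never leaves. For each labeled class, the ratio of labeled to unlabeled examples can be taken arbitrarily close to any prescribed value.*

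*Proof.* Let $g=\lfloor m/4\rfloor\ge3$ and $h=m-2g$, so that $gh\ge(m^2-9)/8$. The first $h$ attributes are called *digits*. The others form $g$ *pairs*. Put

$$H=2^{h+3},\qquad\gamma_k=(g-1)H+2(2^h-1)-4k-1\quad(0\le k<2^h).$$

All $\gamma_k$ exceed $H$. For digit $i$, put $r_i=s_i=2^{i+1}<H$. For an attribute in a pair, put $s_i=H$.

*The data.* For a small $\varepsilon>0$, the unlabeled examples and their weights are:

– $\mathbf 0$ and $\mathbf 1$, with weight 1;

– $\mathbf e_i$ for each digit $i$, with weight $\varepsilon^{r_i}$;

– $\mathbf 1-\mathbf e_i$ for each attribute $i$, with weight $\varepsilon^{s_i}$;

– $x_{j,k}$ for $1\le j\le g$ and $0\le k<2^h$, with weight $\varepsilon^{\gamma_k}$.

The digits of $x_{j,k}$ spell $k$ in base two. Its $j$-th pair equals $11$, and its other pairs equal $00$. We add positive weight $\lambda\ge0$ at $\mathbf 0$ and negative weight $\lambda'\ge0$ at $\mathbf 1$, as the context permits.

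*The boxes.* Choose $(k_1,\dots,k_g)$, and put $r_i=\gamma_{k_j}$ for both attributes of pair $j$. Consider the box of models such that

$$\frac{(1+\lambda)p_i}{\varepsilon^{r_i}}\in\Big[\frac12,2\Big],\qquad\frac{(1+\lambda')(1-q_i)}{\varepsilon^{s_i}}\in\Big[\frac12,2\Big],\qquad[12]$$

and such that $\alpha$ lies in a fixed compact neighborhood of $\alpha_0=(1+\lambda)/(2+\lambda+\lambda')$ in $(0,1)$. For small $\varepsilon$, these $2^{gh}$ boxes consist of regular models. They are disjoint from one another and from their exchanges.

On a box, $A_x/B_x$ is within a factor independent of $\varepsilon$ of $\varepsilon^{S(x)}$, where

$$S(x)=\sum_{i:\,x^i=1}r_i-\sum_{i:\,x^i=0}s_i .$$

An example of weight $\varepsilon^a$ thus gives weight of order $\varepsilon^{a+\max(S,0)}$ to the positive class, and of order $\varepsilon^{a+\max(-S,0)}$ to the negative class.

We have $S<0$ at $\mathbf 0$ and at the examples $\mathbf e_i$. We have $S>0$ at $\mathbf 1$ and at the examples $\mathbf 1-\mathbf e_i$. The two class totals therefore tend to $1+\lambda$ and $1+\lambda'$. Direct substitution gives

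$$S(x_{j,k})=8(k-k_j)-2.$$

*Positive weight on $x^i=1$.* The examples $\mathbf 1$ and $\mathbf 1-\mathbf e_l$, $l\ne i$, contribute with exponent $\sum_{l':\,x^{l'}=1}r_{l'}>r_i$.

If $i$ is a digit, then $\mathbf e_i$ contributes $(1+o(1))\varepsilon^{r_i}$, and every $x_{j,k}$ is negligible.

If $i$ belongs to pair $j$, then $x_{j,k_j}$ contributes $(1+o(1))\varepsilon^{r_i}$. For $k<k_j$, the exponent of $x_{j,k}$ is $r_i+4(k_j-k)$. For $k>k_j$, it is $r_i+4(k-k_j)-2$. Both exceed $r_i$.

*Negative weight on $x^i=0$.* The example $\mathbf 1-\mathbf e_i$ contributes $(1+o(1))\varepsilon^{s_i}$. The examples $\mathbf 0$ and $\mathbf e_l$, $l\ne i$, contribute with exponent $\sum_{l':\,x^{l'}=0}s_{l'}>s_i$. The examples $x_{j,k}$ are negligible, because $\gamma_k>H\ge s_i$.

After one EM step, all ratios in [12] therefore tend to 1 and $\alpha$ tends to $\alpha_0$, uniformly on the box. Fix $\varepsilon$ so small that EM maps every box into its interior. By compactness, this property survives a small perturbation to generic positive rational data, which we rescale to integers.

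Finally, take a maximizer of $\ell$ on a box. Its EM image lies in the interior and has no smaller likelihood, so it is a local maximum. It is strict, because regular solutions for generic data are nondegenerate. □

Remark: The multiplicities in these datasets are doubly exponential in $m$, and the local maxima differ through very rare examples. Theorem 7 is a worst-case statement with no bound on the sample size.

## 6. Conclusion

For Naive Bayes models with binary attributes, positive and unlabeled data identify $P(y=1)$ through a rational formula. We have shown that the maximum likelihood estimate of the same parameter can have degree $2^{m^2-\frac12m\log_2m+O(m)}$, and that it can fail to be expressible by radicals as soon as $m\ge3$. The analytical approach of (Magnan, 2006) therefore does not extend to exact maximum likelihood. The number of generic solutions is asymptotically the same with negative examples. With no labeled example it is asymptotically halved, solutions being counted up to an exchange of the classes.

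For generic data, the largest number of regular local maxima lies between $2^{m^2/8-O(1)}$ and $2^{m^2+O(m)}$. We have not determined the constant in the exponent, nor the largest number attainable with polynomially many examples.
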